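# SHARP DATA EXPONENTS FOR PARAMETER CALIBRATION VIA IMPORTANCE-ORDERED SEQUENTIAL DESIGN UNDER A GAUSSIAN PROCESS PRIOR

Claude

*Autonomous unpublished manuscript*

Calibrating a computer model consumes two resources, field data and simulator runs. We determine how much field data is needed to calibrate many unequally important parameters with few runs. We work in the Kennedy–O'Hagan model with a uniformly distributed true parameter and exact simulator outputs. The simulator has a separable Gaussian process prior with a smooth log-concave product kernel, such as the Gaussian or Matérn 5/2 kernel. Its inverse squared lengthscales $w_k$ are unknown and have a bounded sum of squares, and the other covariance parameters are known. Put $V(t)=\sum_k\min(w_k,t)/12$. For a fixed importance-weighted error $V(\tau)$ with $\tau\to0$, and under mild growth conditions, the critical effective sample size is $\max_{\tau\le t\le1}e^{V(t)}/t$, and its exponent is sharp. Above it, a design that learns the importances and calibrates the parameters in that order needs a number of runs nearly linear in the effective dimension. Below it, no design with polynomially many runs improves on the target error, even if it knows the importances. The threshold becomes $1/\tau$ with unlimited runs, and $e^{V(1)}/\tau$ when runs are placed without consulting the field data. Consequently, on some problems sequential design needs nearly linearly many runs, while every method that builds its emulator first needs superpolynomially many.

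*Key words and phrases.* Computer experiments, effect imbalance, query complexity, sequential design, Sobol' indices.

## 1. Introduction

Physics-based computer models contain parameters that cannot be measured directly and are estimated by matching simulated outputs to field observations. When there are many parameters and each run is expensive, the simulator cannot be learned over its whole domain, and the analyst must decide where to spend the runs.

Jeong and Byon (2026) propose to exploit *effect imbalance*, the fact that parameters differ in influence. Their method estimates total Sobol' indices as it proceeds and concentrates each new run on a slice of important parameters. In their experiments it outperforms calibration from predesigned runs, and they argue that sequential design is necessary in high dimensions. Their theorem treats a simplified procedure that is told which parameters are influential, and it has no accompanying lower bound. This leaves three questions. Can a method that must learn the importances be optimal among all designs? Is sequential design really necessary? How much does imbalance help?

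We answer these questions under a Gaussian process (GP) prior on the simulator with a smooth product kernel whose inverse squared lengthscales $w_k$ have a bounded sum of squares (Assumption 4.1). The total Sobol' effect of parameter $k$ is then about $w_k/12$, and the answers depend on the importance profile through

$$V(t)=\frac1{12}\sum_{k=1}^D\min(w_k,t).\tag{1}$$

This is the importance-weighted squared error that remains when every parameter is resolved to level $t$. Table 1 lists the effective number of field observations needed for a fixed error $V(\tau)$ as $\tau\to0$. Theorem 4.1 proves each entry, with matching exponents in the upper and lower bounds.

TABLE 1. *Critical effective sample sizes*

| Simulator access | Critical sample size |
|---|---|
| Unlimited runs | $n_{\rm id}=1/\tau$ |
| Polynomially many runs, sequential | $n_{\rm seq}=\max_{\tau\le t\le 1}e^{V(t)}/t$ |
| Polynomially many runs, placed without the field data | $n_{\rm blind}=e^{V(1)}/\tau$ |

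The middle entry describes a cascade. At resolution $t$, the simulated and true outputs have squared correlation about $e^{-V(t)}$, so refining the resolution takes about $e^{V(t)}/t$ observations. Calibrating the important parameters raises this correlation and makes the less important ones visible. Our main result is that, at the level of exponents, no design with polynomially many runs can pass the point where this cascade stalls. The lower bound uses no computational hardness conjecture.

Section 2 describes the motivating application, and Section 3 reviews earlier work. Section 4 presents the model, the method and the theorems. Section 5 works out examples, and Section 6 concludes. The proofs are in the Supplementary Material that follows the references.

## 2. Motivating application

Jeong and Byon (2026) calibrate 30 parameters of a building energy model against a year of hourly electricity data, using at most 300 runs. Three or four parameters dominate. The competing Bayesian and $L_2$ calibration methods use predesigned runs and daily or weekly aggregates, and their test errors are larger.

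That comparison changes the amount of field data and the adaptivity of the design together. Our analysis separates the two in an idealized model. It also identifies a second role for field data: beyond the amount that identifies the parameters, additional data can reduce the number of runs from superpolynomial to nearly linear. We do not reanalyze the building data.

## 3. Literature review

Our model follows Kennedy and O'Hagan (2001), with independent output components as in Higdon et al. (2008). Theory for calibration with an emulator has mainly kept the parameter dimension fixed and let the emulator become accurate (Tuo and Wu (2015), Stuart and Teckentrup (2018)). Sequential calibration designs have been developed by Damblin et al. (2018), Sürer, Plumlee and Wild (2024), and Jeon and Shashaani (2026), among others. We know of no earlier threshold in the field data that separates nearly linear from superpolynomial run complexity.

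In Bayesian optimization with variable selection, the average regret bounds of Li et al. (2017), Shen and Kingsford (2023), and Jeong and Byon (2026) contain a persistent term from the discarded variables. Hoang et al. (2025) obtain sublinear regret, with an exponent that approaches one as the dimension grows. These studies place a GP on a scalar objective. We place it on the simulator, so our bounds concern a different model and criterion. The idea of slicing by learned importance comes from this line of work.

The closest model outside calibration is that of Fyodorov (2019), who studies recovery of a signal from a noisy isotropic Gaussian random map by the replica method. The map is fully known there, which corresponds to unlimited runs. Scalar recursions that stall at a fixed point are familiar from successive decoding (Joseph and Barron (2014)) and from lower bounds for first-order methods (Celentano, Montanari and Wu (2020)). Our lower bound covers arbitrary adaptive designs with any polynomial budget.

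Several tools are borrowed. The screening score is a constrained form of the statistic of Capon (1969), and the use of many outputs to reduce measurements is known in joint sparse recovery (Jin and Rao (2013)). Truncating a likelihood when queries come too close to a planted signal follows Simchowitz, El Alaoui and Recht (2018). Treating adaptive queries to a Gaussian field as linear measurements is standard; recent uses include Zhou and Suzuki (2026) and Xia and Yuan (2026). The main new ingredient is Lemma B.2, which bounds the variance that any small set of runs can explain, outside an exponentially small set of parameters.

## 4. Methodology

### 4.1. Problem formulation

Let $\Theta=[0,1]^D$. A run at $\theta\in\Theta$ returns, without error, the vector $\eta(\theta)\in\mathbb R^{N_x}$ of simulated responses at the $N_x$ field inputs. The field data are $y=\eta(\theta^*)+\mathbf e$, where $\mathbf e$ combines model discrepancy and measurement noise.

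**ASSUMPTION 4.1.** *(A1) The parameter $\theta^*$ is uniform on $\Theta$, $\mathbf e\sim\mathcal N(0,\Sigma_e)$, and $\eta$ is a centered GP with $\operatorname{Cov}\{\eta(\theta),\eta(\theta')\}=K(\theta,\theta')\Sigma_x$. The three are independent. The matrices $\Sigma_x$ and $\Sigma_e$ are known, and $\Sigma_e$ is nonsingular. (A2) The kernel is*

$$K(\theta,\theta')=\prod_{k=1}^D\kappa\{\sqrt{w_k}\,(\theta_k-\theta_k')\},$$

*where $\kappa$ is a known, positive, four times continuously differentiable correlation function with $\kappa''(0)=-1$, and $\psi=-\kappa'/\kappa$ satisfies $\psi'>0$. (A3) The unknown importances $w_k\ge0$ satisfy $\sum_kw_k^2\le B$.*

Condition (A2) holds for $\kappa(s)=e^{-s^2/2}$ and for the Matérn 5/2 function $(1+\sqrt3|s|+s^2)e^{-\sqrt3|s|}$. Condition (A3) limits the number of individually strong parameters. It allows every parameter to be active and $\sum_kw_k$ to diverge.

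Let $\lambda_i$ be the nonzero eigenvalues of $\Sigma_e^{-1/2}\Sigma_x\Sigma_e^{-1/2}$. After a known linear transformation, and discarding coordinates that are pure noise, the model is

$$y_i=\eta_i(\theta^*)+\lambda_i^{-1/2}\varepsilon_i,$$

with independent $\eta_i\sim\mathrm{GP}(0,K)$ and $\varepsilon_i\sim\mathcal N(0,1)$. Put $a_i=\lambda_i/(1+\lambda_i)$, so that $\operatorname{Var}(y_i)=1/a_i$. The *effective sample size* is

$$n=\sum_ia_i=\operatorname{tr}\{\Sigma_x(\Sigma_x+\Sigma_e)^{-1}\}.$$

A *design* chooses each run from $y$, the earlier outputs and a random seed, and finally reports $\hat\theta\in\Theta$. It is *data-blind* if its run locations do not depend on $y$. Data-blind designs include space-filling designs and active learning of an emulator, followed by any method of inference.

We measure accuracy by the importance-weighted error

$$L(\theta)=\sum_kw_k(\theta_k-\theta_k^*)^2,$$

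an analogue of the IMSE criterion of Jeong and Byon (2026). Since $-2\log\kappa(s)=s^2+O(s^4)$ on bounded intervals, (A3) gives

$$\bigl|\log K(\theta,\theta^*)^2+L(\theta)\bigr|\le C\tag{2}$$

for a constant depending on $\kappa$ and $B$. Thus a large error means that the simulator is nearly uncorrelated with the truth on fresh outputs.

### 4.2. Importance quantification via random directions

The total Sobol' variance of $\eta_i$ due to parameter $k$ has prior mean $1-E\kappa\{\sqrt{w_k}(U-U')\}=w_k/12+O(w_k^2)$, where $U,U'$ are independent uniforms. Hence $V(1)$ is the sum of the total effects, up to an additive constant. We call

$$d_\tau=12V(\tau)/\tau=\sum_k\min(w_k/\tau,1)$$

the *effective dimension* at resolution $\tau$.

The method takes a trial dimension $d$, a number of rounds $J$ and a constant $C_0$. Put $m=n/(2J+4)$, and choose disjoint blocks of outputs $\mathcal A,\mathcal B_0,\ldots,\mathcal B_J$, each with $\sum a_i\ge m$. This is possible when $m\ge1$, because every $a_i<1$. Let $\theta_0$ be the center of $\Theta$.

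To screen the parameters, draw a $D\times M$ standard normal matrix $\Omega$ with $M=\lceil C_0(d+\log D)\rceil$. Put $h_0=1/\{n(1+\|\Omega\|_F^2)\}$, and compute

$$Y_{ir}=\frac{\eta_i(\theta_0+h_0\Omega_{\cdot r})-\eta_i(\theta_0)}{h_0|\mathcal A|^{1/2}}\quad(i\in\mathcal A),\qquad s_k=\inf\{\|Yu\|:(\Omega u)_k=1,\ \|u\|\le1\}.\tag{3}$$

The score $s_k$ is large when every available way of moving parameter $k$ changes the output. The candidate set $\mathcal C$ holds the $\min(D,12d)$ parameters with the largest scores.

Let $\Delta_k$ denote the difference quotient in coordinate $k$ with step $\pm1/n$, the sign being chosen to stay in $\Theta$. The estimated importances are

$$\hat w_k=|\mathcal B_0|^{-1}\sum_{i\in\mathcal B_0}\{\Delta_k\eta_i(\theta_0)\}^2,\qquad k\in\mathcal C.\tag{4}$$

### 4.3. Sliced sequential design

Round $j$ uses a fresh block of outputs to estimate $K(\theta,\theta^*)$ by

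$$\hat K_j(\theta)=\sum_{i\in\mathcal B_j}a_iy_i\eta_i(\theta)\Big/\sum_{i\in\mathcal B_j}a_i.$$

With $H(w,s)=\sqrt w\,\psi(\sqrt w\,s)$, we have $\partial_k\log K(\theta,\theta^*)=H(w_k,\theta_k^*-\theta_k)$. Algorithm 1 solves an empirical version of this equation on a growing slice of important parameters. The other parameters stay at the center.

**Algorithm 1** Calibration by an importance cascade

1. **Input:** $d$, $J$ and $C_0$.
2. Obtain $\mathcal C$ from (3) and the $\hat w_k$ from (4).
3. **For** $j=1,\ldots,J$:
   - (i) Put $t_j=2^{-j}$ and $S_j=\{k\in\mathcal C:\hat w_k\ge t_j/2\}$.
   - (ii) Compute $\hat K_j(\theta_{j-1})$ and $\Delta_k\hat K_j(\theta_{j-1})$, $k\in S_j$, using $|S_j|+1$ runs.
   - (iii) If $\hat K_j(\theta_{j-1})<\{C_0J/(mt_j)\}^{1/2}$, return $\hat\theta=\theta_{j-1}$.
   - (iv) For $k\in S_j$, let $\theta_{j,k}$ minimize $\bigl|H(\hat w_k,s-\theta_{j-1,k})-\Delta_k\hat K_j(\theta_{j-1})/\hat K_j(\theta_{j-1})\bigr|$ over $s\in[0,1]$. For $k\notin S_j$, put $\theta_{j,k}=1/2$.
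4. **Output:** $\hat\theta=\theta_J$.

The *one-round variant* at resolution $\tau$ performs only the round with $\tau/2<t_j\le\tau$, starting from $\theta_0$. It is data-blind.

### 4.4. Threshold analysis

The main theorem concerns the quantities in Table 1.

**THEOREM 4.1.** *Suppose that Assumption 4.1 holds with fixed $\kappa$ and $B$. Fix $v>0$, $\epsilon\in(0,1)$ and $A<\infty$. Consider a sequence of problems and resolutions $\tau\to0$ with*

$$V(\tau)=v,\qquad\log D\le1/\tau,\qquad\log(1+\max_i\lambda_i)\le\tau^{-o(1)}.$$

*(a) If $n\ge n_{\rm seq}^{1+\epsilon}$, then Algorithm 1, tuned using only $\tau,v,\kappa$ and $B$, makes at most $d_\tau^{1+o(1)}$ runs and has $L(\hat\theta)\le v+o_P(1)$. If $n\le n_{\rm seq}^{1-\epsilon}$, every design with at most $n_{\rm seq}^A$ runs has $L(\hat\theta)\ge v-o_P(1)$.*

*(b) If $n\ge n_{\rm blind}^{1+\epsilon}$, the one-round variant makes at most $d_\tau^{1+o(1)}$ runs and has $L(\hat\theta)\le v+o_P(1)$. If $n\le n_{\rm blind}^{1-\epsilon}$, every data-blind design with at most $n_{\rm blind}^A$ runs has $L(\hat\theta)\ge v-o_P(1)$.*

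*(c) If $n\ge n_{\rm id}^{1+\epsilon}$, some design that knows $w$ has $L(\hat\theta)\le v+o_P(1)$. If $n\le n_{\rm id}^{1-\epsilon}$, every design has $L(\hat\theta)\ge v-o_P(1)$, whatever its number of runs.*

*All three lower bounds hold for designs that know $w$.*

By part (a), neither knowing the importances nor enlarging a nearly linear budget to any polynomial budget lowers the data exponent. Imbalance matters because $n_{\rm seq}$ is the maximum of the product $e^{V(t)}\cdot t^{-1}$, whereas $n_{\rm blind}$ is the product of the maxima. If the sum of the total effects stays bounded, all three thresholds are of order $d_\tau$.

Theorem 4.1 rests on two finite-sample results.

**THEOREM 4.2.** *Suppose that Assumption 4.1 holds, and let $\delta\in(0,1)$. There are $C_0$ and $C_1$, depending only on $\kappa,B,\delta$, with the following property. Let $\tau\in(0,1)$, and let the positive integers $d$ and $J$ satisfy $d\ge d_\tau$, $2^J\ge\max(d,1/\tau)$ and*

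$$n\ge C_1J^2(n_{\rm seq}+d+\log D).\tag{5}$$

*Then Algorithm 1 makes at most $C_1(Jd+\log D)$ runs and, with probability at least $1-\delta$,*

$$L(\hat\theta)\le V(\tau)+C_1\sqrt{\tau V(\tau)}.$$

*The same holds for the one-round variant with $n_{\rm blind}$ in place of $n_{\rm seq}$.*

**THEOREM 4.3.** *Suppose that Assumption 4.1 holds, and let $\epsilon\in(0,1)$. There are $c,C>0$, depending only on $\kappa,B,\epsilon$, with the following property. Let $0<t\le c$, $V(t)\ge C$ and $N\le t^{-cV(t)}$. Every design with at most $N$ runs, even one that knows $w$, satisfies*

$$P\{L(\hat\theta)\le(1-\epsilon)V(t)\}\le Ct\bigl\{1+ne^{-(1-\epsilon)V(t)}\bigr\}.\tag{6}$$

*If the design is data-blind, then for all $\tau,\gamma\in(0,1)$,*

$$P\{L(\hat\theta)\le(1-\gamma)V(\tau)\}\le e^{-c/t}+\frac{C}{\gamma^2d_\tau}\bigl\{1+ne^{-(1-\epsilon)V(t)}\bigr\}.\tag{7}$$

Since a design sees the full output vectors, (6) also covers every method that uses only a scalar calibration loss, including Bayesian optimization with any acquisition function.

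## 5. Analytical examples

Fix $a,a_1,a_2>0$ and $b\in(0,1)$, and let $D\to\infty$. Each profile below satisfies (A3) and has $\tau\asymp1/D$ for fixed $v$.

- **Example I (Balanced).** Let $w_k=12a(\log D)/D$. Then $V(t)=\min(Dt/12,a\log D)$. Evaluating at $t=w_1$ shows that $n_{\rm seq}$ is within a logarithmic factor of $n_{\rm blind}$.
- **Example II (Harmonic).** Let $w_k=12a/k$, in an unknown order. Then $V(t)=a\log(Dt)+O(1)$ on $[\tau,1]$, so $e^{V(t)}/t\asymp D^at^{a-1}$.
- **Example III (Two tiers).** Let $\lceil D^b\rceil$ parameters have importance $12a_1(\log D)/D^b$ and the rest $12a_2(\log D)/D$. Then $e^{V(t)}/t$ is $O(D^{1+a_2})$ for $\tau\le t\le D^{-b}$ and $O(D^{b+a_1+a_2})$ for larger $t$. The two importance values attain these bounds up to logarithms.

TABLE 2. *Exponents of $D$ in the three thresholds*

| Example | $n_{\rm id}$ | $n_{\rm seq}$ | $n_{\rm blind}$ |
|---|---|---|---|
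| I | $1$ | $1+a$ | $1+a$ |
| II | $1$ | $\max(1,a)$ | $1+a$ |
| III | $1$ | $\max(1,\,b+a_1)+a_2$ | $1+a_1+a_2$ |

The exponents in Table 2 do not depend on $v$, so above each threshold an arbitrarily small error is attainable.

Example I has an all-or-nothing transition. Let $n=D^{q}$. If $q>1+a$, then $D^{1+o(1)}$ runs suffice. If $1<q<1+a$, the data identify the parameters, but (6) with $t=w_1$ shows that every polynomial budget leaves an error of at least $\{1-o_P(1)\}a\log D$. To first order, this is the error of reporting the center without any runs.

Example II has the same total importance to first order. With $a=1$, imbalance lowers the sequential requirement from $D^{2+o(1)}$ observations to $D^{1+o(1)}$, while data-blind designs gain nothing in the exponent. At $n=D^{3/2}$, Algorithm 1 needs nearly linearly many runs and every data-blind design needs superpolynomially many.

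## 6. Conclusion

Under Assumption 4.1, calibrating the parameters in order of learned importance attains the smallest data exponent available to any design with polynomially many runs. The total Sobol' effects of the simulator determine that exponent.

The upper bound is for Algorithm 1, which uses output vectors and small finite differences. We prove no upper bound for the algorithm of Jeong and Byon (2026). The thresholds are sharp in their exponents, not their constants. Radial Matérn kernels, profiles violating (A3), unknown output covariances and noisy simulators are not covered.

## 7. Significance statement

Field data sufficient to identify a model's parameters may be insufficient to find them with an affordable number of simulations. For a Gaussian process model with smooth product kernels, this study quantifies the extra data required and shows when working from the most to the least important parameter reduces that requirement.

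# SUPPLEMENTARY MATERIAL

## A. Proof of Theorem 4.2

In this section $c$ and $C$ denote positive constants that depend on $\kappa,B,\delta$ but not on $C_0$ or $C_1$. We take $C_0$ large, and then $C_1$ large. By (5),

$$m\ge C_1J(n_{\rm seq}+d+\log D)/6.\tag{A.1}$$

Every block has at least $m$ elements, and $n_{\rm seq}\ge1/\tau$. The number of runs is at most $M+(J+1)(12d+1)$, as required.

**LEMMA A.1.** *With probability at least $1-\delta/3$,*

$$\{k:w_k>\tau\}\subset\mathcal C\quad\text{and}\quad|\hat w_k-w_k|\le Cw_k\sqrt{J/m}\le w_k/2\ \text{ for all }k\in\mathcal C.\tag{A.2}$$

*Proof.* Let $W=\operatorname{diag}(w_k)$. The mean-square partial derivatives of $\eta_i$ at $\theta_0$ are independent with variances $w_k$. Replacing the quotients in (3) by derivatives therefore gives $Y_0=|\mathcal A|^{-1/2}GW^{1/2}\Omega$, with $G$ standard normal and independent of $\Omega$.

The second derivative of $\eta_i$ in a direction $\omega$ has variance at most $C(\sum_kw_k\omega_k^2)^2$. Taylor's formula gives $E\|Y-Y_0\|_F^2\le C/n^2$. Hence $\|Y-Y_0\|_F\le\sqrt\tau/8$ with probability at least $1-\delta/12$.

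The singular values of a $p\times q$ standard normal matrix, $p\ge q$, lie within $\sqrt q+x$ of $\sqrt p$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek (2001)). Apply this to $G$ on the range of $W^{1/2}\Omega$, whose dimension is at most $M$. With probability at least $1-\delta/12$,

$$\tfrac34\|W^{1/2}\Omega u\|\le\|Y_0u\|\le\tfrac54\|W^{1/2}\Omega u\|\quad\text{for all }u.$$

On these two events, $s_k\ge\frac34\sqrt{w_k}-\frac18\sqrt\tau$ for every $k$.

For an upper bound, let $\Omega_l$ be row $l$ of $\Omega$ and $I=\{l:w_l>\tau\}$. Then $|I|\le d$ and $\sum_{l\notin I}w_l\le\tau d$. Fix $k$, let $\Pi$ project onto the orthogonal complement of $\{\Omega_l:l\in I\setminus\{k\}\}$, and put $u=\Pi\Omega_k/\|\Pi\Omega_k\|^2$. Then $(\Omega u)_k=1$. Also $\|u\|^{-2}$ is chi-squared with at least $M-d$ degrees of freedom, so $\|u\|^2\le2/M\le1$ except with probability $e^{-cM}$. Moreover,

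$$\|W^{1/2}\Omega u\|^2=w_k+\|u\|^2\sum_{l\notin I\cup\{k\}}w_lZ_l^2,$$

with independent standard normal $Z_l$. Since $E\exp\{\sum_lw_lZ_l^2/(4\tau)\}\le e^{d/2}$, the sum is at most $\tau M/200$ except with probability $e^{d/2-M/800}$. A union bound over $k$ costs at most $\delta/12$ and gives $s_k\le\frac54\sqrt{w_k}+\frac14\sqrt\tau$ for all $k$.

Every $k\in I$ now has score above $\frac58\sqrt\tau$. Any $l$ with such a score has $w_l>\tau/12$, and there are at most $12d$ of these. Thus $I\subset\mathcal C$.

Finally, $\mathcal C$ is independent of block $\mathcal B_0$. Each $\hat w_k$ is a scaled chi-squared variable with at least $m$ degrees of freedom and mean $w_k\{1+O(n^{-2})\}$. The chi-squared tail bound and a union bound over $|\mathcal C|\le12\cdot2^J$ candidates give the rest of (A.2), with failure probability at most $\delta/12$. □

Write $K_j=K(\theta_{j-1},\theta^*)$ and $\hat K_j=\hat K_j(\theta_{j-1})$.

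**LEMMA A.2.** *Condition on $\theta^*$, $\Omega$ and the blocks preceding $\mathcal B_j$. Suppose that (A.2) holds and round $j$ is reached. With probability at least $1-\delta/(3J)$, we have $(\hat K_j-K_j)^2\le CJ/m$ and, if the round does not stop at step (iii),*

$$\sum_{k\in S_j}w_k(\theta_{j,k}-\theta_k^*)^2\le|S_j|t_j/48.\tag{A.3}$$

*Proof.* Put $H_k=H(w_k,\theta_k^*-\theta_{j-1,k})$, $r_0=\hat K_j-K_j$ and $r_k=\Delta_k\hat K_j(\theta_{j-1})-K_jH_k$. Centered jointly normal variables satisfy $\operatorname{Var}(XX')\le2\operatorname{Var}(X)\operatorname{Var}(X')$. We also have $\operatorname{Var}(\Delta_k\eta_i)\le w_k$ and $|\partial_k^2K|\le w_k$. Hence

$$Er_0^2\le2/m,\qquad Er_k^2\le2w_k/m+w_k^2/n^2\le Cw_k/m.$$

By Markov's inequality, with the stated probability,

$$r_0^2\le CJ/m,\qquad\sum_{k\in S_j}r_k^2/w_k\le CJ|S_j|/m.$$

For $w\le2\sqrt B$ and $|s|\le1$, condition (A2) gives $\partial_sH\ge cw$, $|H|\le Cw$ and $|\partial_wH|\le C$. The ratio in step (iv) equals $H_k+(r_k-r_0H_k)/\hat K_j$. Comparing the minimizer with the feasible value $s=\theta_k^*$ and using the triangle inequality,

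$$w_k|\theta_{j,k}-\theta_k^*|\le C\bigl\{|\hat w_k-w_k|+(|r_k|+w_k|r_0|)/\hat K_j\bigr\}.$$

Square, divide by $w_k$ and sum. By (A.2) and $\hat K_j\le2$, the left side of (A.3) is at most $CJ|S_j|/(m\hat K_j^2)$. The test in step (iii) bounds this by $C|S_j|t_j/C_0$. □

We now finish the proof. Put $S_0=\emptyset$ and $t_0=1$. On (A.2), for $j\ge1$,

$$w_k\ge t_j/4\quad(k\in S_j),\qquad w_k\le\max(t_j,\tau)\quad(k\notin S_j).\tag{A.4}$$

The nested sets $S_j$ do not use $y$, so they are independent of $\theta^*$. Define

$$F_j=\sum_{k\notin S_j}w_k\{(\theta_k^*-1/2)^2-1/12\}.$$

Given the sets, these are partial sums of independent centered variables with variances $w_k^2/180$. Apply Kolmogorov's maximal inequality twice, using (A3) and $\sum_{w_k\le\tau}w_k^2\le12\tau V(\tau)$. Except with probability $\delta/3$,

$$\max_j|F_j|\le C,\qquad\max_{j:\,t_j\le\tau}|F_j|\le C\sqrt{\tau V(\tau)}.\tag{A.5}$$

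Work on the intersection of these events and those of the two lemmas, which has probability at least $1-\delta$. We have $L(\theta_0)\le V(1)+B/12+F_0$. By (A.3) and (A.4), every completed round satisfies

$$L(\theta_j)\le V\{\max(t_j,\tau)\}+F_j.\tag{A.6}$$

If round $j$ is reached and $t_{j-1}>\tau$, these bounds, (2) and (A.1) give

$$K_j^2\ge ce^{-V(t_{j-1})}\ge\frac{c}{2t_jn_{\rm seq}}\ge\frac{4C_0J}{mt_j}.\tag{A.7}$$

Since $(\hat K_j-K_j)^2\le C_0J/(mt_j)$, the round is completed. By induction, the returned point comes from a completed round with $t_j\le\tau$. The error bound follows from (A.5) and (A.6).

For the one-round variant, the starting point is $\theta_0$ and $K(\theta_0,\theta^*)^2\ge ce^{-V(1)}\ge c/(2t_jn_{\rm blind})$. This replaces (A.7), and the rest is unchanged. □

## B. Proof of Theorem 4.3

Let $\varphi$ be a Hilbert-space feature map with $\langle\varphi(s),\varphi(s')\rangle=\kappa(s-s')$. By (A2), it is twice continuously differentiable with bounded derivatives. Then $\phi(\theta)=\bigotimes_k\varphi(\sqrt{w_k}\theta_k)$ is a feature map for $K$. If $\Pi$ projects onto the features of a set of runs, $\|\Pi\phi(\theta)\|^2$ is the variance of $\eta_i(\theta)$ explained by those runs.

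**DEFINITION B.1 (Cells).** *For each $k$ with $w_k>t$, divide $[0,1]$ into $\lfloor\sqrt{w_k/t}\rfloor$ equal intervals, and leave the other coordinates whole. The resulting boxes are the $t$-cells. Let $\ell_k$ be $\sqrt{w_k}$ times the $k$th side length, and put $V'=\sum_k\ell_k^2/12$.*

We have $\min(w_k,t)\le\ell_k^2\le4t$. Thus $V'\ge V(t)$ and $\sum_k\ell_k^4\le48tV'$.

**LEMMA B.1.** *For fixed $\theta$ and $\tau,\gamma\in(0,1)$, we have $P\{L(\theta)\le(1-\gamma)V(\tau)\}\le e^{-\gamma^2d_\tau/96}$.*

*Proof.* Condition on the $\tau$-cell of $\theta^*$. Projecting $\theta$ onto this cell can only decrease $L$. The loss is then a sum of independent variables in $[0,4\tau]$ with mean at least $V(\tau)$. The multiplicative Chernoff bound gives $\exp\{-\gamma^2V(\tau)/(8\tau)\}$. □

Put $\rho=e^{-(1-\epsilon/2)V(t)}$.

**LEMMA B.2.** *There are $c,C>0$, depending only on $\kappa$ and $\epsilon$, such that the following holds. If $t\le c$, $V(t)\ge C$, and $\Pi$ is a fixed orthogonal projection of rank $r\le2t^{-cV(t)}$, then*

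$$P\{\|\Pi\phi(\theta^*)\|^2>\rho\}\le e^{-c/t}.$$

*Proof.* It suffices to argue within one $t$-cell. Write $\sqrt{w_k}\theta_k^*=q_k+z_k$, with the $z_k$ independent and uniform on $[-\ell_k/2,\ell_k/2]$. Within this proof, $C$ depends only on $\kappa$.

*Step 1: Factoring out the center.* Define $\xi_k(s)=\varphi(q_k+s)/\kappa(s)-\varphi(q_k)$. This vector is orthogonal to $\varphi(q_k)$, vanishes at $s=0$, and has its first two derivatives bounded by $C$ on $[-1,1]$. Hence

$$\|\xi_k(z_k)\|\le C\ell_k,\qquad\|E\xi_k(z_k)\|\le C\ell_k^2.\tag{B.1}$$

The map $\Xi(z)=(\xi_k(z_k))_k$ into $\mathcal G=\bigoplus_k\varphi(q_k)^\perp$ is $C$-Lipschitz, and $\|\Xi\|^2\le CV'$.

For $g\in\mathcal G$, put $\mathcal E(g)=\bigoplus_{p\ge0}g^{\otimes p}/\sqrt{p!}$, so that $\langle\mathcal E(g),\mathcal E(g')\rangle=e^{\langle g,g'\rangle}$. The kernel $e^{\langle g,g'\rangle}-\prod_k(1+\langle g_k,g_k'\rangle)$ is a power series with nonnegative coefficients in the $\langle g_k,g'_k\rangle$, and so is positive semidefinite. Therefore $\mathcal E(g)\mapsto\bigotimes_k\{\varphi(q_k)+g_k\}$ extends to a linear contraction. Composing it with $\Pi$ gives a contraction $T$ of rank at most $r$ with

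$$\|\Pi\phi(\theta^*)\|=\|T\mathcal E(\Xi(z))\|\prod_k\kappa(z_k).\tag{B.2}$$

*Step 2: A bound that tolerates perturbation.* Let $\Gamma(z)=\sup_{\|u\|\le1}\|T\mathcal E(\Xi(z)+u)\|$. Expand each tensor power into words with $p$ factors $\Xi$ and $j$ factors $u$. The total coefficient of these words is

$$\binom{p+j}{p}\frac1{\sqrt{(p+j)!}}\le\frac{2^{(p+j)/2}}{\sqrt{p!\,j!}}.\tag{B.3}$$

Each such word $\mathsf w$ satisfies $\|T\mathsf w\|\le(CV')^{p/2}$.

For a second bound, write $\|T\mathsf w\|^2=\sum_{l\le r}\langle h_l,\mathsf w\rangle^2$ with $\|h_l\|\le1$. After permuting tensor slots, the relevant component of $h_l$ is an operator $\mathcal G^{\otimes p}\to\mathcal G^{\otimes j}$ of Hilbert–Schmidt norm at most one. Thus $|\langle h_l,\mathsf w\rangle|\le\|h_l\Xi^{\otimes p}\|$ for all $\|u\|\le1$. The second-moment operator of $\Xi^{\otimes p}$ has Hilbert–Schmidt norm $\mu_p=(E\langle\Xi,\Xi'\rangle^{2p})^{1/2}$, where $\Xi'$ is an independent copy, and its operator norm is no larger. It follows that

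$$E\sup_{\|u\|\le1}\|T\mathsf w\|^2\le r\mu_p.$$

Fix $\beta\in(0,1)$. Use the first bound for $p\le\beta V'$ and the second for larger $p$. Summing (B.3) over $j$,

$$E\Gamma\le C\sum_{p\le\beta V'}\Bigl\{\frac{(CV')^p}{p!}\Bigr\}^{1/2}+C\sqrt r\sum_{p>\beta V'}\Bigl(\frac{2^p\mu_p}{p!}\Bigr)^{1/2}.\tag{B.4}$$

*Step 3: The two sums.* Since $(CV')^p/p!\le\beta^{-p}e^{C\beta V'}$, the first sum is at most $(1+\beta V')\beta^{-\beta V'/2}e^{C\beta V'/2}$. Choose $\beta=\beta(\kappa,\epsilon)$ so small that this is at most $e^{\epsilon V'/16}$.

By (B.1), $\langle\Xi,\Xi'\rangle$ is a sum of independent terms bounded in absolute value by $C\ell_k^2$, with means in $[0,C\ell_k^4]$. Hoeffding's inequality bounds its $L^{2p}$ norm by $C(tV'+\sqrt{ptV'})$. For $p>\beta V'$ and $t\le\beta$, this is at most $Cp\sqrt{t/\beta}$. Thus, for small $t$,

$$2^p\mu_p/p!\le(C\sqrt{t/\beta})^p\le t^{p/3}.$$

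The second term in (B.4) is then at most $C\sqrt r\,t^{\beta V'/6}$, which is at most $C$ when $c\le\beta/3$. We conclude that $E\Gamma\le Ce^{\epsilon V'/16}$.

*Step 4: Concentration.* We have $E\|z\|^2=V'$ and $\operatorname{Var}\|z\|^2\le V'/4$ for small $t$. By the inequalities of Markov and Chebyshev, the set

$$\mathcal Z=\{z:\Gamma(z)\le4E\Gamma,\ \|z\|^2\ge V'-\sqrt{V'}\}$$

has probability at least $1/2$. Choose $s_0\in(0,1]$, depending only on $\kappa$, so that $\Xi$ is $(1/s_0)$-Lipschitz. Any $z$ in the cell within distance $s_0$ of $\mathcal Z$ has $\|T\mathcal E(\Xi(z))\|\le4E\Gamma$ and $\|z\|^2\ge V'-3\sqrt{V'}$. Since $z_k^2\le t$, we also have $\prod_k\kappa(z_k)^2\le e^{-(1-Ct)\|z\|^2}$. For such $z$, (B.2) gives

$$\|\Pi\phi(\theta^*)\|^2\le C\exp\{\epsilon V'/8-(1-Ct)(V'-3\sqrt{V'})\}\le e^{-(1-\epsilon/2)V'}\le\rho,$$

provided that $t$ is small and $V(t)$ is large.

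Finally, $z$ is the image of a standard normal vector $Z$ under $z_k=\ell_k\{\Phi(Z_k)-1/2\}$, a $\sqrt t$-Lipschitz map. A set of standard Gaussian measure at least $1/2$ has an $x$-neighborhood of measure at least $1-e^{-x^2/2}$ (Ledoux (2001)). Hence $z$ is farther than $s_0$ from $\mathcal Z$ with probability at most $e^{-s_0^2/(2t)}$. □

A sequential design makes $\Pi$ depend on $\theta^*$ through $y$. The next lemma controls this dependence. Let $P$ be the joint law of $\theta^*$ and the transcript, which consists of the seed, $y$ and all outputs. Let $Q$ be the corresponding law when the $y_i\sim\mathcal N(0,1/a_i)$ are drawn independently of $(\theta^*,\eta)$. Under $Q$, the transcript is independent of $\theta^*$. Let $\Pi_s$ project onto the features of the first $s$ runs. Let $\mathcal H$ be the event that $\|\Pi_s\phi(\theta^*)\|^2>\rho$ for some $s$.

**LEMMA B.3.** *If $\rho\le1/4$, then for any design with a bounded number of runs there is a law $\tilde P$ that agrees with $P$ on $\mathcal H^c$ and satisfies $\mathrm{KL}(\tilde P\,\|\,Q)\le5n\rho$.*

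*Proof.* Condition on $\theta^*$. Write $\eta_i(\theta)=G_i(\phi(\theta))$ and $y_i=G_i(\phi(\theta^*)+\lambda_i^{-1/2}f_0)$. Here the $G_i$ are independent isonormal processes, and $f_0$ is a unit vector orthogonal to all features.

Orthonormalize the features of the successive runs to get $f_1,f_2,\ldots$. Run $s$ is equivalent to observing $X_{si}=G_i(f_s)$ for all $i$. Put $\alpha_s=\langle f_s,\phi(\theta^*)\rangle$. If a run adds no new direction, put $\alpha_s=0$ and let the $X_{si}$ be independent dummy normals. Then $\alpha_s$ is determined before run $s$ is observed, and $\sum_{l\le s}\alpha_l^2=\|\Pi_s\phi(\theta^*)\|^2$. Define

$$\nu_{si}=1/a_i-\sum_{l\le s}\alpha_l^2,\qquad Z_{si}=\Bigl(y_i-\sum_{l\le s}\alpha_lX_{li}\Bigr)\Big/\nu_{si}.\tag{B.5}$$

Each measured direction is a function of the past. By induction, given the past, the $G_i$ remain independent and isonormal on the orthogonal complements of the directions already measured. Gaussian regression shows that under $P$, given the past, the $X_{si}$ are independent with

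$$X_{si}\sim\mathcal N\bigl(\alpha_sZ_{s-1,i},\ 1-\alpha_s^2/\nu_{s-1,i}\bigr).\tag{B.6}$$

Under $Q$ they are standard normal. The law of $y$ is the same under $P$ and $Q$.

Define $\tilde P$ by (B.5) and (B.6) with $\alpha_s$ replaced by $\tilde\alpha_s=\alpha_s\mathbb 1\{\sum_{l\le s}\alpha_l^2\le\rho\}$. This law agrees with $P$ on $\mathcal H^c$. With the replacement, $\sum_s\tilde\alpha_s^2\le\rho$ and $\nu_{si}\ge3/(4a_i)$.

By (B.6), $Z_{si}$ is a $\tilde P$-martingale whose increments have conditional variance $1/\nu_{si}-1/\nu_{s-1,i}$. Since $EZ_{0i}^2=1/\nu_{0i}$, we get $EZ_{si}^2=E(1/\nu_{si})\le2a_i$. Doob's inequality gives $E\max_sZ_{si}^2\le8a_i$.

For $0\le x\le1/3$, we have $\mathrm{KL}\{\mathcal N(\mu,1-x)\,\|\,\mathcal N(0,1)\}\le(\mu^2+x)/2$. By the chain rule,

$$\mathrm{KL}(\tilde P\,\|\,Q)\le\frac12\sum_iE\sum_s\tilde\alpha_s^2(Z_{s-1,i}^2+2a_i)\le5\rho\sum_ia_i=5n\rho.\qquad\square$$

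We now prove the theorem, taking $V(t)$ large enough that $\rho\le1/4$. By data processing, every event $F$ satisfies

$$\tilde P(F)\log\{1/Q(F)\}\le\mathrm{KL}(\tilde P\,\|\,Q)+\log2.\tag{B.7}$$

To prove (6), append $\hat\theta$ as run $N+1$. Under $Q$, the projection $\Pi_{N+1}$ is independent of $\theta^*$, so Lemma B.2 gives $Q(\mathcal H)\le e^{-c/t}$. By Lemma B.3 and (B.7),

$$P(\mathcal H)=\tilde P(\mathcal H)\le Ct(1+n\rho).$$

On $\mathcal H^c$ we have $K(\hat\theta,\theta^*)^2\le\|\Pi_{N+1}\phi(\theta^*)\|^2\le\rho$. Then (2) gives $L(\hat\theta)\ge(1-\epsilon/2)V(t)-C>(1-\epsilon)V(t)$ for large $V(t)$. Since $\rho\le e^{-(1-\epsilon)V(t)}$, this proves (6).

To prove (7), do not append $\hat\theta$. The runs of a data-blind design are independent of $\theta^*$ under $P$ itself, so $P(\mathcal H)\le e^{-c/t}$. Let $F=\{L(\hat\theta)\le(1-\gamma)V(\tau)\}$. Lemma B.1 gives $Q(F)\le e^{-\gamma^2d_\tau/96}$. Now (7) follows from $P(F)\le P(\mathcal H)+\tilde P(F)$ and (B.7). □

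## C. Proof of Theorem 4.1

Here $d_\tau=12v/\tau\to\infty$, and all three thresholds are at least $1/\tau$.

*Upper bounds in (a) and (b).* Apply Theorem 4.2 with $d=\lceil d_\tau\rceil$ and $J=\lceil\log_2\max(d,1/\tau)\rceil$. Let $\delta\to0$ so slowly that $C_1=d^{o(1)}$. Then (5), or its analogue with $n_{\rm blind}$, eventually holds. The number of runs is at most $d^{1+o(1)}$, and $C_1\sqrt{\tau v}\to0$.

*Upper bound in (c).* Let $I=\{k:w_k>\tau\}$. Form a grid using the midpoints of $\lceil\sqrt{w_k}/\tau\rceil$ equal intervals for $k\in I$, and $1/2$ for $k\notin I$. The logarithm of its size is $O\{d_\tau\log(1/\tau)\}=o(n)$. Let $\hat\theta$ maximize $\hat K(\theta)=n^{-1}\sum_ia_iy_i\eta_i(\theta)$ over the grid.

Given $\theta^*$, the summands are independent with subexponential norms at most $C\sqrt{a_i}$. Bernstein's inequality gives $P\{|\hat K(\theta)-K(\theta,\theta^*)|>x\}\le2e^{-cnx^2}$ for $0<x\le1$. Hence $\hat K-K=o_P(1)$ uniformly over the grid.

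On bounded intervals, $cs^2\le-\log\kappa(s)\le Cs^2$. The factor of $K$ from coordinates outside $I$ is therefore at least $e^{-Cv}$, and it is constant over the grid. At the grid point nearest to $\theta^*$, the factor from $I$ is at least $e^{-Cd_\tau\tau^2}\to1$. So the factor from $I$ at $\hat\theta$ is $1-o_P(1)$, and these coordinates contribute $o_P(1)$ to $L(\hat\theta)$. The other coordinates contribute a variable with mean at most $v$ and variance $O(\tau v)$.

*Lower bound in (c).* Give the design the whole function $\eta$. The divergence between the laws of $(\theta^*,\eta,y)$ under $P$ and $Q$ is

$$\tfrac12\sum_i\log(1+\lambda_i)\le n\{1+\log(1+\max_i\lambda_i)\}.$$

This is $o(d_\tau)$ whenever $n=O(\tau^{-q})$ for a fixed $q<1$. Lemma B.1 and (B.7), with $P$ in place of $\tilde P$, then give $P\{L(\hat\theta)\le(1-\gamma)v\}\to0$ for every $\gamma\in(0,1)$.

For the remaining lower bounds we may pass to subsequences. We use the following consequence of (A3):

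$$0\le V(t')-V(t)\le\frac1{12}\sum_{w_k>t}w_k\le\frac{B}{12t},\qquad t\le t'.\tag{C.1}$$

*Lower bound in (a).* Let $t^*$ attain the maximum defining $n_{\rm seq}$. If $V(t^*)$ is bounded, then $n=O(\tau^{-(1-\epsilon)})$ and the argument for (c) applies.

Otherwise we may assume that $V(t^*)\to\infty$. Put $t=\min\{t^*,V(t^*)^{-1/2}\}$. Then $t\to0$, and $V(t)\sim V(t^*)$ by (C.1). The number of runs satisfies

$$\log N\le A\{V(t^*)+\log(1/t)\}=o\{V(t)\log(1/t)\},$$

so Theorem 4.3 applies. Also $nt\le nt^*\le e^{(1-\epsilon)V(t^*)}$. The right side of (6), with $\epsilon/2$ in place of $\epsilon$, therefore tends to zero. Thus $L(\hat\theta)\to\infty$ in probability.

*Lower bound in (b).* If $V(1)\le(\epsilon/2)\log n_{\rm blind}$, then $n\le\tau^{-(1-\epsilon)/(1-\epsilon/2)}$ and the argument for (c) applies.

Otherwise $V(1)\to\infty$. Put $t=V(1)^{-1/2}$, so that $V(t)\sim V(1)$ by (C.1). Then

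$$\log N\le2AV(1)/\epsilon=o\{V(t)\log(1/t)\},\qquad n/d_\tau\le e^{(1-\epsilon)V(1)}/(12v).$$

The right side of (7), with $\epsilon/2$ in place of $\epsilon$, tends to zero for every fixed $\gamma$. □
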